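\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mav}{\overline{M}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}
\title{How many comparisons does merging waste?\\ A linear gap to the information bound for all unbalanced lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merging sorted lists of lengths $m\le n$ takes at least $\lg\binom{m+n}{m}$ comparisons, and binary merge exceeds this bound by $O(m)$. Later algorithms reduced the excess without removing it. We show that it cannot be removed. For every $\varepsilon>0$ there is $c>0$ such that, for large $m$ and every $n\ge(1+\varepsilon)m$, every merging algorithm makes at least $\lg\binom{m+n}{m}+cm$ comparisons, even on average. Hence the information bound is attainable up to $o(m)$ if and only if $n/m\to1$. The earlier bounds of this kind that we know cover only small ratios and, on average, only a restricted class of algorithms. The proof treats two consecutive elements of the short list as the endpoints of an interval. A cutting game on three such intervals reaches either an unbalanced comparison or a binary search whose length is not a power of two. Playing the game on blocks of positions makes the bound uniform in $n/m$.
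\end{abstract}

\noindent\textbf{Keywords:} Merging; Comparison complexity; Information bound; Average-case lower bounds; Interval classes

\section{Introduction}

A sorted index is often updated by merging a short sorted batch into it. When keys are expensive to compare, the cost of the update is the number of comparisons. Lists of lengths $m\le n$ can interleave in $\binom{m+n}{m}$ ways, so at least $\lg\binom{m+n}{m}$ comparisons are needed, in the worst case and on average. In 1972 Hwang and Lin \cite{hl72} came within about $m$ of this bound, and the coefficient of $m$ has since been lowered several times \cite{christen,manacher,fks}. It has remained open whether some algorithm brings the excess down to $o(m)$. For sorting the corresponding answer is yes: $N$ keys can be sorted with $\lg N!+o(N)$ comparisons \cite{sergeev}.

We show that for merging the answer is no, unless the lists have nearly equal lengths. A gap of this kind is suggested by the work of Daga and Ramu \cite{dr} on online learning of intervals. They found that the two endpoints of an interval do not behave as two independent binary searches. A cutting game, in which lengths are rounded to powers of two, measures the departure from the counting bound, and the departure persists at all scales because a block of positions can stand in for one position. A merge contains many intervals, one between every two consecutive elements of the short list. We show that each group of three disjoint ones costs a constant fraction of a comparison.

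\paragraph{Notation.} We write $\lg=\log_2$, and $h$ is the binary entropy function. The lists are $a_1<\dots<a_m$ and $b_1<\dots<b_n$, with all keys distinct.
\begin{itemize}[leftmargin=*]
\item $M(m,n)$ is the optimal worst-case number of comparisons.
\item $\Mav(m,n)\le M(m,n)$ is the optimal average number, over a uniformly random interleaving.
\item $q=n/(m+n)$ and $\nu=\lfloor n/m\rfloor$.
\end{itemize}

\paragraph{Main results.}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all $n\ge(1+\varepsilon)m$,
\[
\lg\binom{m+n}{m}+cm\ \le\ \Mav(m,n)\ \le\ M(m,n)\ \le\ \lg\binom{m+n}{m}+2m .
\]
\end{theorem}

The first inequality is the new one. Its constant does not depend on $n$.

\begin{corollary}\label{cor:iff}
Let $m\to\infty$ and $n=n(m)\ge m$. Then $\Mav(m,n)=\lg\binom{m+n}{m}+o(m)$ if and only if $n/m\to1$. The same holds for $M(m,n)$, and for the worst-case expected cost of randomised algorithms that never err.
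\end{corollary}

\begin{corollary}\label{cor:ratio}
For every fixed real $r>1$,
\[
\liminf_{m\to\infty}\ \Mav(m,\lfloor rm\rfloor)\Big/\lg\binom{m+\lfloor rm\rfloor}{m}\ >\ 1 .
\]
Moreover, there is an absolute $c'>0$ with $\Mav(m,n)\ge m\lg(n/m)+(\lg e+c')m$ for all large $m$ and all $n\ge2m$.
\end{corollary}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} writes the excess as a sum over comparisons. Section~\ref{sec:local} analyses one endpoint and one interval. Section~\ref{sec:game} defines the cutting game, which Section~\ref{sec:bounded} plays on single positions and Section~\ref{sec:large} on blocks. Section~\ref{sec:impl} completes the proofs.

\section{Related work}\label{sec:related}

Table~\ref{tab:prior} lists the closest results.

\begin{table}[!htbp]
\centering\footnotesize
\caption{Earlier results on the distance between merging and the information bound.}\label{tab:prior}
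\begin{tabularx}{\textwidth}{|p{3.3cm}|p{2.7cm}|X|X|}
\hline
\textbf{Work}&\textbf{Setting}&\textbf{Key finding}&\textbf{Gap addressed here}\\ \hline
Hwang and Lin \cite{hl72}&Worst case&Excess at most about $m$&No matching lower bound\\ \hline
Christen \cite{christen}; Manacher \cite{manacher}&Worst case, large $n/m$&Smaller coefficient of $m$&Whether the coefficient can tend to $0$\\ \hline
Stockmeyer and Yao \cite{sy}; Li, Sun and Zhang \cite{lsz}&Worst case&$M=m+n-1$ for $1\le n/m\le3/2$, later $38/25$&Larger ratios; average case\\ \hline
Fernandez de la Vega, Kannan and Santha \cite{fks}&Average case&Lower bound for a class of algorithms, $1<n/m<1+\sqrt2$&Other algorithms; larger ratios\\ \hline
\textbf{This work}&\textbf{Average and worst case}&\textbf{Excess $\Theta(m)$ for all $n\ge(1+\varepsilon)m$}&\\ \hline
\end{tabularx}
\end{table}

\subsection{Worst-case merging}

Knuth \cite[Section~5.3.2]{knuth} surveys the subject, including the theorem of Graham and Karp that $M(m,m)=2m-1$. His adversary shows that tape merge, which repeatedly compares the two smallest remaining keys, is optimal up to ratio $38/25$ \cite{sy,lsz}. This gives a linear excess at those ratios above $1$, and monotonicity carries it a little further. The value of $M(2,n)$ is known exactly \cite{graham,hl71} and exceeds the rounded information bound infinitely often. Such losses cannot simply be added over many pairs, because telling the algorithm how the input splits into small problems gives away more than the losses recover.

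\subsection{Average-case and randomised merging}

Knuth poses the study of $\Mav(m,n)$ as a research exercise \cite{knuth}, and Tanner \cite{tanner} gave an algorithm whose average cost is within a few per cent of the information bound. The closest lower bound to ours is that of Fernandez de la Vega, Kannan and Santha \cite{fks}, which restricts both the algorithm and the ratio. The same paper gives a randomised algorithm that beats binary merge for $n/m>1.618$.

\subsection{Research gaps and contributions}

We know of no earlier linear excess on average for unrestricted algorithms at any ratio, and of none in the worst case for large ratios. Theorem~\ref{thm:main} supplies both. Our proof resembles \cite{dr} in using a game on interacting endpoints and in passing between positions and blocks; no theorem of that paper is used. The chain-rule accounting of Section~\ref{sec:prelim} is standard, and the upper bound is due to Hwang and Lin. The main new difficulty is that an algorithm can bias one search by comparisons made elsewhere, so no search may be analysed alone.

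\section{Preliminaries}\label{sec:prelim}

Let $x_i$ be the number of keys $b_j$ below $a_i$. An \emph{input} is a sequence $0\le x_1\le\dots\le x_m\le n$, and its entries are called \emph{slots}. A comparison is a \emph{query} ``$x_i\le t$?''. Fix a decision tree in which every node is reached by some input, and draw the input uniformly. Then
\begin{equation}\label{eq:gap}
\Pr[x_{i+1}-x_i\ge K]=\prod_{j=0}^{K-1}\frac{n-j}{n+m-j}\le q^K\qquad(0\le K\le n),
\end{equation}
and the probability is $0$ for $K>n$.

We write $\Pr_v$ and $\E_v$ for conditioning on reaching a node $v$. The values of $x_i$ that are possible at $v$ form a \emph{window} $I_i=[l_i,r_i]$. Both $l_i$ and $r_i$ are nondecreasing in $i$, and an input reaches $v$ exactly when $x_i\in I_i$ for all $i$.

\subsection{Waste}

For real $z>0$, let $\xi$ be the fractional part of $\lg z$ and put $\omega(z)=2-\xi-2^{1-\xi}$.

\begin{fact}\label{fact:omega}
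The leaves of a binary tree with $z$ leaves have average depth at least $\lg z+\omega(z)$ \cite[Section~5.3.1]{knuth}. As a function of $\lg z$, $\omega$ is $1$-periodic and $1$-Lipschitz, and $\omega(z)\ge\frac16\operatorname{dist}(\lg z,\mathbb Z)$.
\end{fact}

The last inequality follows from concavity in $\xi$ and the value $\frac32-\sqrt2>\frac1{12}$ at $\xi=\frac12$.

Let $\pi_v$ be the probability of the answer yes at $v$. The \emph{waste} of $v$ is
\[
w(v)=1-h(\pi_v)\ge\tfrac{2}{\ln2}\bigl(\pi_v-\tfrac12\bigr)^2 .
\]
For a set $J$ of indices, $W_J(v)$ is the expectation under $\Pr_v$ of the total waste of the queries to $\{x_i:i\in J\}$ made at or below $v$.

\begin{lemma}[Waste]\label{lem:waste}
\begin{enumerate}[label=(\alph*)]
\item The average depth of the tree is $\lg\binom{m+n}{m}+\sum_iW_{\{i\}}(\rt)$.
\item $W_J(v)$ is at least the expected number of remaining queries to $J$, minus the entropy of $(x_i)_{i\in J}$ under $\Pr_v$.
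\item Let $z$ be the number of values that $x_i$ can take at $v$, given all other coordinates. Then $W_{\{i\}}(v)\ge\E_v[\lg z+\omega(z)]-\lg|I_i|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In expectation, a query to $J$ at a node $u$ lowers the conditional entropy of $(x_i)_{i\in J}$ by exactly $h(\pi_u)$, and no other query raises it. This gives (a) and (b). With the other coordinates fixed, $x_i$ is uniform on $z$ values, and only queries to $x_i$ distinguish them. So (c) follows from (b) and Fact~\ref{fact:omega}.
\end{proof}

\subsection{Hazards}

Fix a node. Let $F_i(s)$ count the nondecreasing choices of $x_1,\dots,x_{i-1}\le s$ in their windows, and let $G_i(s)$ count the nondecreasing choices of $x_{i+1},\dots,x_m\ge s$ in their windows. Then
\[
\Pr\nolimits_v[x_i=s]\propto F_i(s)G_i(s)\quad(s\in I_i),\qquad G_i(s)=\sum_{t\in I_{i+1},\,t\ge s}G_{i+1}(t).
\]
The function $F_i$ is nondecreasing and $G_i$ is nonincreasing. Both are log-concave, because restriction to an interval and taking tail sums preserve log-concavity. Given the node and $x_1,\dots,x_i$, the probability that $x_{i+1}\ge s$ is $G_i(s)/G_i(x_i)$ for $s\ge x_i$. Define the \emph{hazards}
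\[
\eta_i(s)=1-\frac{G_i(s+1)}{G_i(s)},\qquad \bar\eta_i(s)=1-\frac{F_i(s-1)}{F_i(s)},
\]
with value $1$ when the denominator vanishes. By log-concavity, $\eta_i$ is nondecreasing and $\bar\eta_i$ is nonincreasing. Reversing both lists exchanges $\eta$ and $\bar\eta$, so every statement below has a \emph{mirror image}.

\begin{lemma}[Hazards]\label{lem:haz}
\begin{enumerate}[label=(\alph*)]
\item $\eta_i(s)=0$ for $s<l_{i+1}$, and $\eta_i(s)\ge1/|I_{i+1}|$ for $s\in I_{i+1}$.
\item If $s\le s'$ lie in $I_{i+1}$, then $1/\eta_i(s)\le s'-s+1/\eta_i(s')$.
\item If $T\ge1$ is an integer and $s+T\le r_{i+1}$, then $\eta_i(s)\le\eta_{i+1}(s+T)+1/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\in I_{i+1}$ we have $1/\eta_i(s)=\sum_{t=s}^{r_{i+1}}G_{i+1}(t)/G_{i+1}(s)$. Parts (a) and (b) follow because $G_{i+1}$ is nonincreasing. In (c) we may assume $s\ge l_{i+1}$. Put $\sigma=1-\eta_{i+1}(s+T)$. The sum is then at least $S=1+\sigma+\dots+\sigma^T$, and $1/S=1-\sigma+\sigma^{T+1}/S\le1-\sigma+1/T$.
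\end{proof}

\section{From one endpoint to an interval}\label{sec:local}

\subsection{One endpoint with distant neighbours}

A search with little waste must have a length close to a power of two. It matters later that the error term is quadratic.

\begin{lemma}\label{lem:rigid}
Let $1<i<m$, let $I_i=[l,r]$ have $z$ slots at a node $v$, and let $\Delta\ge1$ be an integer. If the event $E=\{x_{i-1}\le l-\Delta,\ x_{i+1}\ge r+\Delta\}$ has $\Pr_v[E]\ge\frac12$, then
\[
\omega(z)\le12\,W_{\{i\}}(v)+3(z/\Delta)^2 .
\]
\end{lemma}
\begin{proof}
All sums run over the nodes $u$ at or below $v$ that query $x_i$ and have $\Pr_u[E]>0$. Let $z_u$ be the size of the window of $x_i$ at $u$, let $\phi_u$ be the fraction of its slots that give the answer yes, and let $\theta_u=-\ln\Pr_u[E]$. Given $E$, the coordinate $x_i$ is uniform on $[l,r]$ and independent of the others. The chain rule and Fact~\ref{fact:omega} therefore give
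\begin{equation}\label{eq:flat}
\omega(z)\le\sum_u\Pr\nolimits_v[u\mid E]\,(1-h(\phi_u))\le2\sum_u\Pr\nolimits_v[u]\,e^{-\theta_u}(1-h(\phi_u)).
\end{equation}

\emph{Comparing $\phi_u$ with $\pi_u$.} At $u$, conditioning on the value of $x_i$ shows that
\[
e^{-\theta_u}\le\frac{F_i(l-\Delta)}{F_i(l)}\cdot\frac{G_i(r+\Delta)}{G_i(r)} .
\]
By log-concavity, $\ln(F_iG_i)$ changes by at most $\theta_u/\Delta$ per slot on $[l,r]$. The log-odds of $\pi_u$ and $\phi_u$ thus differ by at most $z_u\theta_u/\Delta$, and $|\pi_u-\phi_u|\le z_u\theta_u/(4\Delta)$.

\emph{Summing.} Call $u$ central if $\frac14\le\pi_u\le\frac34$. If $u$ is not central, then $1-h(\phi_u)\le1\le6w(u)$. If it is central, we use
\[
1-h(\phi_u)\le4(\phi_u-\tfrac12)^2\le8(\pi_u-\tfrac12)^2+8(\pi_u-\phi_u)^2\le6w(u)+\frac{z_u^2\theta_u^2}{2\Delta^2}.
\]
A central query at least halves the window with probability at least $\frac14$, and windows never grow. Hence $\sum_{u\text{ central}}\Pr_v[u]z_u^2\le\frac{16}{3}z^2$. Insert these bounds in \eqref{eq:flat} and use $\theta^2e^{-\theta}\le0.55$.
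\end{proof}

\subsection{Solving the two-endpoint problem}

A \emph{shape} is a set of integer points
\[
S=\{(x,y):\ l\le x\le r,\ \ l'\le y\le r',\ \ x\le y\},\qquad l\le l',\quad r\le r'.
\]
Its \emph{sides} are the sizes of the two windows, and its \emph{overlap} is $\max(0,r-l')$. Let $\lg|S|+R(S)$ be the least average number of queries ``$x\le t$?'' and ``$y\le t$?'' that identify a uniform point of $S$. Thus $R(S)\ge0$.

\begin{proposition}\label{prop:shape}
For every $B$ there are $\gamma>0$ and $k_0$ such that $R(S)\ge\gamma$ whenever $k\ge k_0$ and $S$ has overlap at least $k$ and sides at most $Bk$.
\end{proposition}
\begin{proof}
Consider the regions of positive area defined by the same inequalities over the reals. A region of width $\alpha$, height $\beta$ and overlap $s$ has $s\le\min(\alpha,\beta)$ and area $\alpha\beta-s^2/2$. Its \emph{fill} $f=1-s^2/(2\alpha\beta)$ is at least $\frac12$, with equality only for the triangle $\alpha=\beta=s$.

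Call a region \emph{perfect} if its four endpoints are limits of those of translates of $2^{-j}S_j$, where $j\to\infty$ along some sequence and $R(S_j)\to0$. Perfection is preserved by scaling by $2^{\pm1}$ and by the reflection $(x,y)\mapsto(-y,-x)$. If the proposition fails, a convergent subsequence gives a perfect region with $s>0$. We show that none exists.

\emph{Step 1: perfect cuts.} An optimal first query splits $S$ into shapes $S'$ and $S''$ with
\[
R(S)=1-h(\pi)+\pi R(S')+(1-\pi)R(S'').
\]
Passing to a subsequence, every perfect region has a \emph{perfect cut}: a vertical or horizontal line that divides it into two perfect regions of equal area.

\emph{Step 2: every perfect region satisfies $\omega(\alpha)+\omega(\beta)\le3\lg(1/f)$.} Take a shape $S$ with sides $\alpha,\beta$, put $\kappa=\lg(\alpha\beta/|S|)$, and let $\alpha_y$ be the length of the row that contains a uniform point. Since $\E[1/\alpha_y]=\beta/|S|$, Jensen's inequality gives $\E\lg(\alpha/\alpha_y)\le\kappa$. By Fact~\ref{fact:omega}, the expected number of queries to $x$ is at least
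\[
\E[\lg\alpha_y+\omega(\alpha_y)]\ge\lg\alpha+\omega(\alpha)-2\kappa .
\]
Adding the same bound for $y$ gives $R(S)\ge\omega(\alpha)+\omega(\beta)-3\kappa$. Now pass to the limit.

\emph{Step 3: the corner path.} Starting from a perfect region, apply perfect cuts and always keep the piece that contains the corner $(l,r')$. Column heights are nonincreasing from left to right. So a vertical cut keeps the height and multiplies the width by at most $\frac12$, and by less than $\frac12$ if $s>0$. Horizontal cuts behave symmetrically.

Along the path the shorter side tends to $0$. While the overlap is positive, the two sides sum to more than the constant $r'-l$. Hence the fill tends to $1$.

Multiply the current width by $2$ for each vertical cut made so far, and the current height by $2$ for each horizontal cut. The results are nonincreasing, with limits $\alpha^*\le\alpha$ and $\beta^*\le\beta$. Since the fill tends to $1$, the product $\alpha^*\beta^*$ is the original area, and by Step~2 both factors are powers of two. We have shown:
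\begin{quote}
$(*)$ For every perfect region, the interval $[f\beta,\beta]$ contains a power of two. If $s>0$ and there is a horizontal perfect cut, then so does $[f\beta,\beta)$.
\end{quote}

\emph{Step 4: a side of length $1$.} Follow the corner path from a perfect region with $s>0$. If it reaches a rectangle, the sides of that rectangle are powers of two by Step~2, and one of them is a side of the preceding region. Otherwise one side stays bounded away from $0$, so it is eventually never cut, and Step~2 makes it a power of two. After reflecting and scaling, we have a perfect region with $s>0$ and $\beta=1$.

\emph{Step 5: the contradiction.} Every such region has a vertical perfect cut, by $(*)$ if $f>\frac12$ and by symmetry for the triangle. If the cut is at $x=t\le l'$, keep the right piece; if $t>l'$, keep the left piece. The piece kept again has $s>0$ and $\beta=1$, so this can be repeated for ever, and the area tends to $0$.

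Cuts of the first kind leave $s$ unchanged, and the area is at least $s^2/2$. So there is a cut of the second kind at a time when $\alpha<\frac14$. Its right piece is perfect and has height $r'-t<1$, while each of its columns has height at least $1-s>\frac34$. For this piece $[f\beta,\beta]\subset(\frac34,1)$, contrary to $(*)$.
\end{proof}

\begin{lemma}\label{lem:closed}
At a node $v$, let $S$ be the shape with windows $I_i$ and $I_{i+1}$. If
$F_i(r_i)\,G_{i+1}(l_{i+1})\le(1+\tau)\,F_i(l_i)\,G_{i+1}(r_{i+1})$, then
$W_{\{i,i+1\}}(v)\ge R(S)/(1+\tau)-\tau$.
\end{lemma}
\begin{proof}
Put $U=F_i(l_i)G_{i+1}(r_{i+1})$. There are $U$ assignments of the other coordinates that allow all of $S$. They have total probability at least $1/(1+\tau)$, and each needs at least $\lg|S|+R(S)$ queries to the pair on average. At most $\tau U$ further assignments are possible. One that allows a fraction $z$ of $S$ has probability at most $z/U$ and needs at least $\lg|S|-\lg(1/z)$ queries on average. Since $z\lg(1/z)\le1$, Lemma~\ref{lem:waste}(b) gives the claim.
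\end{proof}

\section{From merging to a cutting game}\label{sec:game}

Take eight consecutive coordinates and renumber them $x_0,\dots,x_7$. Put $J=\{1,\dots,6\}$. Our aim is a constant lower bound on $W_J(\rt)$.

The argument has positive integer parameters $k,N,d,L,K$ and real parameters $\rho,\delta\in(0,1)$. We require that $k$ divides $N$, that $\rho>5/N$, and that
\begin{equation}\label{eq:par}
d\ge200N,\qquad \Sigma:=\sum_{j=0}^{N/k}\Bigl(\rho-\frac5N\Bigr)^{jk}>2,\qquad \sqrt\delta<\min\Bigl(\frac1{20},\ \frac12-\frac1\Sigma\Bigr).
\end{equation}

\subsection{Calm inputs}

\begin{definition}
An input is \emph{spaced} if $x_1-x_0\ge d+L$ and $x_7-x_6\ge d+L$. It is \emph{calm} if every node $v$ on its path satisfies:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $W_J(v)\le\delta$;
\item $\eta_6(x_6+d)\le1-\rho$ and $\bar\eta_1(x_1-d)\le1-\rho$;
\item for $i=1,3,5$: $\eta_i(x_i)\ge\frac1{2K}$ if $x_i\ge l_{i+1}$, and $\bar\eta_{i+1}(x_{i+1})\ge\frac1{2K}$ if $x_{i+1}\le r_i$.
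\end{enumerate}
An input is \emph{bad} if it is spaced but not calm.
\end{definition}

By (C1), a query to $J$ on a calm path is \emph{balanced}, meaning $|\pi_v-\frac12|\le\sqrt\delta$. Both of its children therefore have $W_J\le3\delta$.

\begin{lemma}\label{lem:bad}
$\Pr[\text{bad}]\le W_J(\rt)/\delta+2(\rho q)^L+12q^K$.
\end{lemma}
\begin{proof}
For each condition, stop at the first node where it fails.

\emph{(C1).} The expected remaining waste at that node exceeds $\delta$, which gives the first term.

\emph{(C2).} Condition on all coordinates up to $x_6$. At a node with $\eta_6(x_6+d)>1-\rho$, the probability that $x_7\ge x_6+d+L$ is at most $\rho^L$, because $\eta_6$ is nondecreasing. The event $x_1-x_0\ge d+L$ is determined by the conditioning and has probability at most $q^L$ by \eqref{eq:gap}. Add the mirror image.

\emph{(C3).} Condition on all coordinates up to $x_i$. At a node with $x_i\ge l_{i+1}$ and $\eta_i(x_i)<\frac1{2K}$, every value of $x_{i+1}$ has probability below $\frac1{2K}$. So $x_{i+1}-x_i\ge K$ with probability at least $\frac12$. By \eqref{eq:gap}, such a node is met with probability at most $2q^K$. There are six conditions of this form.
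\end{proof}

\begin{lemma}\label{lem:calm}
At a node on the path of a calm input, the following statements and their mirror images hold for $i\in J$.
\begin{enumerate}[label=(\alph*)]
\item Let $T\ge1$ be an integer with $s+5T\le x_6+d$ and, if $i<6$, with $s+5T\le r_{i+1}$. Then $\eta_i(s)\le1-\rho+5/T$.
\item If the node queries $x_i$ and one answer leaves at most $k$ slots of $I_i$, then $|I_i|\le7N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:haz}(c) $6-i$ times, and then (C2).

(b) By symmetry, let the query be ``$x_i\le t$?'' with $t<l_i+k$. Then $t+6N\le x_6+d$. Suppose $r_i\ge t+6N$. By (a), $\eta_i(s)\le1-\rho+5/N$ for $s\le t+N$. The translates of $[l_i,t]$ by $jk$, for $0\le j\le N/k$, are disjoint subsets of $I_i$. As $F_i$ is nondecreasing, the $j$-th has probability at least $(\rho-5/N)^{jk}\pi_v$. Hence $\pi_v\le1/\Sigma$, and the query is not balanced.
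\end{proof}

\subsection{The game}

A \emph{frame} is an assignment of all coordinates outside $J$, and its \emph{span} is $D=x_7-x_0$. There are $\binom{n-D+m-7}{m-7}$ frames of span $D$. If each extends to at least $Q$ bad inputs, the bad inputs of span $D<n$ have probability at least $QP_D$, where
\begin{equation}\label{eq:PD}
P_D=\binom{n-D+m-7}{m-7}\Big/\binom{n+m}{m}\ \ge\ \Bigl(\frac{m-6}{n+m}\Bigr)^7\Bigl(1+\frac{m}{n-D}\Bigr)^{-D}.
\end{equation}

Fix a frame of span at least $2L+6d$. For $j=1,2,3$, \emph{pair $j$} is $(x_i,x_{i+1})$ with $i=2j-1$. Its \emph{centre} is $s_j=x_0+L+(j+1)d$, and its \emph{site} is $[s_j-10N,s_j+10N]$.

An adversary answers the queries, starting at the root. Each pair is at first \emph{live} and has a \emph{target} $[u,u+k]$, initially with $u=s_j$. Queries to the frame, and to pairs whose values have been fixed, are answered truthfully. A query with threshold $t$ to a live pair is answered no if $t<u$, and yes if $t\ge u+k$. Otherwise it \emph{cuts} the target, and the first applicable rule is used.
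\begin{itemize}[leftmargin=*]
\item \emph{Move up.} If $t+1+k\le r_i$, answer no and take the target $[t+1,t+1+k]$.
\item \emph{Move down.} If $t-k\ge l_{i+1}$, answer yes and take the target $[t-k,t]$.
\item \emph{Final cut.} Fix any values $x_i\le x_{i+1}$ in the target and answer truthfully. The cut is \emph{left} if it queries $x_i$, and \emph{right} if it queries $x_{i+1}$.
\end{itemize}
If a move would take a target out of its site, the play is \emph{abandoned}, and each live pair is fixed anywhere in its current target.

A target always lies in $I_i\cap I_{i+1}=[l_{i+1},r_i]$, so every placement of the live pairs in their targets reaches the current node. In particular no leaf is reached while a pair is live. Each play thus produces a spaced input. Different choices produce different inputs, so the frame yields $\binom{k+2}{2}^3\ge k^6/8$ of them.

\begin{lemma}[Final cuts]\label{lem:final}
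If a play produces a calm input, it is not abandoned. At the final cut of pair $j$, with $i=2j-1$:
\begin{enumerate}[label=(\alph*)]
\item $l_{i+1}\le t<r_i$ and $k\le r_i-l_{i+1}<2k$;
\item the queried window has at most $7N$ slots and lies within distance $17N$ of $s_j$;
\item $\eta_i$ and $\bar\eta_{i+1}$ are at least $1/(2K+2k)$ on $[l_{i+1},r_i]$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a move up, $l_{i+1}$ is the left end of the target, so all later moves are up. If the second move queries $x_{i+1}$, the answer yes would leave at most $k$ slots. If it queries $x_i$, then afterwards $l_i=l_{i+1}$, and the third move has that property. In either case Lemma~\ref{lem:calm}(b) confines all later targets to a window of at most $7N$ slots that contains a point within $3k$ of $s_j$. The first three moves keep the target within $4k$ of $s_j$. So no target leaves the site. Moves down are symmetric.

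At a final cut neither move applies, so $r_i\le t+k$ and $l_{i+1}>t-k$. This gives (a), and shows that one answer leaves at most $k$ slots. Lemma~\ref{lem:calm}(b) gives (b). Both values of the pair lie in $[l_{i+1},r_i]$, so (c) follows from (C3), monotonicity of the hazards and Lemma~\ref{lem:haz}(b).
\end{proof}

The conclusions of Lemma~\ref{lem:final} are mirror-symmetric. We may therefore assume below that the final cut of pair~2 is left.

\section{Bounded ratios}\label{sec:bounded}

\begin{proposition}\label{prop:bounded}
For all $\varepsilon>0$ and $\nu_0$ there are $c_1>0$ and $m_0$ such that $W_J(\rt)\ge c_1$ whenever $m\ge m_0$ and $1+\varepsilon\le n/m\le\nu_0$.
\end{proposition}
\begin{proof}
\emph{Parameters.} Here $q$ lies in a fixed interval $[q_0,q_1]\subset(\frac12,1)$. Take $k=1$ and $\rho\in(\frac12,q_0)$, then $N$ so large that $\rho>5/N$ and $\Sigma>2$, and $d=200N$. Put $D=2L+6d$ and $p^*=(1-q)^7q^{D}$. Since $\rho<q_0$, we can choose $L$, and then $K$, so that
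\[
2(\rho q)^L+12q^K\le p^*/4\qquad\text{for all }q\in[q_0,q_1].
\]
Finally take $\delta$ small enough in terms of these constants. By \eqref{eq:PD}, $P_D\ge p^*/2$ for large $m$. If every frame of span $D$ extends to a bad input, Lemma~\ref{lem:bad} gives $W_J(\rt)\ge\delta p^*/4$, as required.

Since $k=1$, a final cut has $l_{i+1}=t$ and $r_i=t+1$. Let the adversary put both elements at $t+1$ after a left cut, and both at $t$ after a right cut. The queried window then shrinks to one slot. Suppose that the resulting input is calm.

\emph{A left cut has $r_{i-1}=t+1$.} Otherwise $F_i(t)=F_i(t+1)$. Lemma~\ref{lem:final}(c) then gives $1-\pi\le(1-\frac1{2K+2})\pi$, and the query is not balanced. By symmetry a right cut has $l_{i+2}=t$.

Let $v$ be the final cut of pair~2, with threshold $t$. It is left, so $r_2=t+1$ at $v$. Let $t'$ be the threshold of the final cut of pair~1. We take $3\delta$ smaller than every positive value among $\omega(1),\dots,\omega(2d)$.

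\emph{Case 1: pair~1 is fixed before $v$.} A right cut would have made $r_2=t'$. So the cut was left, and at $v$ we have $I_1=\{t'+1\}$ and $I_2=[t'+1,t+1]$. Put $g=t-t'$, so that $3\le g<2d$. The values of $F_3$ at $t-1,t,t+1$ are proportional to $g-1,g,g+1$, and $G_3$ is nonincreasing. If $l_3<t$, then $1-\pi_v\le(g+1)/(3g)\le\frac49$, and $v$ is not balanced.

Hence $I_3=\{t,t+1\}$. In the two children of $v$, both neighbours of $x_2$ are known, and $x_2$ ranges over $g$ and $g+1$ values respectively. Lemma~\ref{lem:waste}(c) gives $\omega(g),\omega(g+1)\le3\delta$. So $g$ and $g+1$ are both powers of two, which is impossible.

\emph{Case 2: pair~1 is fixed after $v$.} By then $I_3=\{t+1\}$, so $l_3\ne t'$ and the cut is left. Put $g=r_2-t'$ at that node, so that $1\le g<2d$. After the answer yes, $x_2$ ranges over $g+1$ values whatever the other coordinates are. After the answer no, it ranges over $g$ values. As in Case~1, both numbers are powers of two, so $g=1$.

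Then $G_1(t')=2G_1(t'+1)$, while $F_1(t')\ge\rho F_1(t'+1)$ by (C2). Hence $\pi\ge2\rho(1-\pi)$. Since $2\rho>1$, the query is not balanced.

Both cases are contradictory, so the input is bad.
\end{proof}

\section{Arbitrarily large ratios}\label{sec:large}

When $n/m$ is large, two elements rarely occupy adjacent slots, and the constant of Proposition~\ref{prop:bounded} tends to $0$. We therefore let a block of $k$ slots, with $k$ proportional to $\nu$, play the part of one slot.

\begin{proposition}\label{prop:large}
There are absolute constants $c_2>0$ and $\nu_0$ such that $W_J(\rt)\ge c_2$ whenever $m\ge12$ and $n/m\ge\nu_0$.
\end{proposition}

We choose a large constant $B$, then $A$ large in terms of $B$, then an integer $\nu_0$ large in terms of both. The constants in $O(\cdot)$ are independent of these choices. Put
\[
k=\lceil\nu/A^6\rceil,\quad N=100k,\quad L=\nu,\quad K=A\nu,\quad \rho=1-A/\nu,\quad \delta=A^{-16},
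\]
with $A$ an integer, and let $d$ be the number of the form $3\cdot2^j$ in $(\nu/(2A^2),\nu/A^2]$. Then $k/d\le4A^{-4}$, $1-\rho\le1/d$ and $\omega(d)>0.08$. Also $\rho-5/N\ge1-0.06/k$, so $\Sigma>2.8$ and \eqref{eq:par} holds.

The next lemma says that the right neighbour of a queried element tilts its distribution, and that this tilt must be cancelled from the left.

\begin{lemma}\label{lem:cancel}
There is an absolute $c_3>0$ such that, in a play that produces a calm input, every left final cut on $x_i$ has
\[
\sigma:=\max_{l_i<s\le r_i}\bar\eta_i(s)\ \ge\ \frac{c_3}{|I_{i+1}|}.
\]
In particular $r_{i-1}>l_i$. The mirror image holds for right cuts.
\end{lemma}
\begin{proof}
Let the cut be at the node $v$ and belong to pair $j$. By Lemma~\ref{lem:final}, $k<|I_i|\le700k$, and $I_i$ lies within $d/10$ of $s_j$. The windows of the other pairs meet their own sites. So Lemma~\ref{lem:calm}(a) with $T=\lfloor d/10\rfloor$ gives
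\begin{equation}\label{eq:outer}
\eta_{i+1}(s)\le60/d\quad(s\le s_j+d/4),\qquad \bar\eta_i(s)\le60/d\quad(s\ge s_j-d/4).
\end{equation}
Put $b=r_{i+1}-r_i$, so that $|I_{i+1}|\le b+2k$.

\emph{Step 1: $b>Bk$.} Otherwise the shape of the pair has overlap at least $k$ and sides at most $(B+700)k$. By \eqref{eq:outer}, Lemma~\ref{lem:closed} applies with $\tau=O(Bk/d)$. For large $A$ and $\nu_0$, Proposition~\ref{prop:shape} then gives $W_J(v)\ge\gamma/2>\delta$, contrary to (C1).

\emph{Step 2: both parts of the window are nearly powers of two.} Put $\ell=\min(b,d)\ge Bk$. Lemma~\ref{lem:calm}(a) with $T=\lfloor\ell/10\rfloor$ gives $\eta_i(s)\le60/\ell$ for $s\le r_i+\ell/4$. Together with \eqref{eq:outer}, both hazards of $x_i$ are at most $60/\ell$ within distance $\ell/10$ of $I_i$.

Let $\Delta=\lfloor\ell/500\rfloor$, which is at least $|I_i|$ for large $B$. Given any value of $x_i$, each neighbour is at distance less than $\Delta$ from $I_i$ with probability at most $2\Delta\cdot60/\ell<\frac14$. So Lemma~\ref{lem:rigid} applies at both children of $v$. If the answers yes and no leave $z_1$ and $z_2$ slots, then
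\begin{equation}\label{eq:near}
\omega(z_1)+\omega(z_2)=O\bigl(\delta+(k/\ell)^2\bigr).
\end{equation}

\emph{Step 3: the net tilt is of second order.} Let $f_1$ and $f_2$ be the averages of $F_iG_i$ over the two parts. The hazard bounds give $|\ln(f_1/f_2)|=O(k/\ell)$. Since $\pi_v/(1-\pi_v)=z_1f_1/(z_2f_2)$ and $v$ is balanced,
\[
\ln(z_2/z_1)=\ln(f_1/f_2)+O(\sqrt\delta).
\]
For large $B$ and $A$ this gives $|\lg(z_2/z_1)|\le\frac12$. In particular $z_2\ge k/3$, and the integer nearest to $\lg(z_2/z_1)$ is $0$. By Fact~\ref{fact:omega}, $|\lg(z_2/z_1)|\le6\omega(z_1)+6\omega(z_2)$. With \eqref{eq:near},
\begin{equation}\label{eq:second}
|\ln(f_1/f_2)|=O\bigl(\sqrt\delta+(k/\ell)^2\bigr).
\end{equation}

\emph{Step 4: the tilt from the right is of first order.} Let $\lambda$ be the minimum of $\eta_i$ on $[l_{i+1},r_i]$. Lemmas~\ref{lem:haz}(a) and~\ref{lem:final}(c) give
\[
\lambda\ge\frac1{|I_{i+1}|}\ge\frac1{2b},\qquad \lambda\ge\frac1{3A\nu}.
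\]
Also $\lambda z_2=O(k/\ell)$, so $\lambda z_2\le1$. We have $G_i\ge G_i(t)$ on the first part, and $G_i(t+y)\le(1-\lambda)^yG_i(t)\le(1-\lambda y/2)G_i(t)$ for $1\le y\le z_2$. Moreover $\ln(F_i(r_i)/F_i(l_i))=O(\sigma k)$. Hence
\[
\ln(f_1/f_2)\ge\lambda k/12-O(\sigma k).
\]
The right side of \eqref{eq:second} is small compared with $\lambda k$:
\begin{itemize}[leftmargin=*]
\item if $\ell=b$, then $(k/\ell)^2\le(2/B)\lambda k$;
\item if $\ell=d$, then $(k/\ell)^2\le(3A\nu k/d^2)\lambda k\le(24/A)\lambda k$;
\item $\sqrt\delta=A^{-8}\le(3/A)\lambda k$.
\end{itemize}
For large $B$ and $A$ it follows that $\sigma\ge c_3\lambda$, with $c_3$ absolute. Finally, $r_{i-1}\le l_i$ would give $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
We show that every play produces a bad input. Suppose one produces a calm input, and let $v$ be the final cut of pair~2, which we take to be left. At $v$, the window $I_3$ lies within $17N$ of $s_2$, and $r_2>l_3$ by Lemma~\ref{lem:cancel}.

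\emph{Case 1: pair~1 is fixed before $v$.} A right cut would have confined $I_2$ to within $17N$ of $s_1$. So the cut was left, and $I_1$ lies within $17N$ of $s_1$. At $v$ we have $l_1\le l_2\le s_1+10N$ and $l_3<r_2\le r_3$. Thus $|I_2|=d+O(k)$, and $x_2$ has $d+O(k)$ possible values given any assignment of the other coordinates. Lemma~\ref{lem:waste}(c) gives $W_J(v)\ge\omega(d)-O(k/d)>\delta$, a contradiction.

\emph{Case 2: pair~1 is fixed after $v$.} At a right cut, Lemma~\ref{lem:cancel} would give $l_3<r_2$, although $r_2\le s_1+17N$ and $l_3\ge s_2-17N$. At a left cut, $I_2\subseteq[l_1,r_3]$ has at most $2d$ slots, so Lemma~\ref{lem:cancel} gives $\sigma\ge c_3A^2/(2\nu)$. But (C2) gives $\sigma\le A/\nu$, which is smaller for large $A$.

\emph{Counting.} Every span $D\in[3\nu,4\nu]$ is at least $2L+6d$ and at most $n/2$. By \eqref{eq:PD}, $P_D\ge e^{-8}(6\nu)^{-7}$. Summing over these spans,
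\[
\Pr[\text{bad}]\ \ge\ \nu\cdot\frac{k^6}{8}\cdot\frac{e^{-8}}{(6\nu)^7}\ \ge\ c_4A^{-36},\qquad c_4=\frac{e^{-8}}{8\cdot6^7}.
\]
Since $q\le1-1/(3\nu)$, the last two terms of Lemma~\ref{lem:bad} sum to at most $2e^{-A}+12e^{-A/3}$. This is below $c_4A^{-36}/2$ for large $A$. Hence $W_J(\rt)\ge c_4A^{-52}/2$.
\end{proof}

\section{Implications for merging algorithms}\label{sec:impl}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Take $\nu_0$ from Proposition~\ref{prop:large} and use it in Proposition~\ref{prop:bounded}. In the original numbering, the sets $\{7j+2,\dots,7j+7\}$ with $j\ge0$ and $7j+8\le m$ are disjoint choices of $J$. There are at least $m/14$ of them when $m\ge12$. Each has $W_J(\rt)\ge\min(c_1,c_2)$, so Lemma~\ref{lem:waste}(a) gives the bound with $c=\min(c_1,c_2)/14$.

\emph{Upper bound} \cite{hl72,knuth}. Pair the slots. Merging with $b_2,b_4,\dots$ determines every $\lfloor x_i/2\rfloor$, and one more query per element finishes, so $M(m,n)\le M(m,\lfloor n/2\rfloor)+m$. Write $n/m=\mu2^j$ with $1\le\mu<2$, apply this $j$ times and use tape merge. Since $\mu\le1+\lg\mu$,
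\[
M(m,n)\le(j+1+\mu)m\le m\lg(n/m)+2m\le\lg\binom{m+n}{m}+2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $n/m\to1$, tape merge uses at most $m+n-1=\lg\binom{m+n}{m}+o(m)$ comparisons. Otherwise Theorem~\ref{thm:main} applies along a subsequence. A randomised algorithm that never errs is a distribution over decision trees, so its optimal worst-case expected cost lies between $\Mav$ and $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
For fixed $r$ the denominator is at most $(1+r)m$, which gives the first claim. For the second, take $\varepsilon=1$ and use $\lg\binom{m+n}{m}\ge\lg(n^m/m!)=m\lg(n/m)+m\lg e-O(\log m)$.
\end{proof}

\section{Conclusion}

For $n\ge(1+\varepsilon)m$, the optimal number of comparisons for merging exceeds the information bound by $\Theta(m)$, in the worst case, on average and with randomisation. The excess of binary merge is therefore of optimal order. The loss is local: every six consecutive interior elements of the short list waste a constant amount, however the algorithm interleaves their searches with the others.

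\subsection{Limitations and open problems}

We determine the order of the excess and not its coefficient. Our constant is very small, and we have not computed it, since Proposition~\ref{prop:shape} is proved by compactness. The proofs use no computation and have not been machine-checked. Three questions remain.
\begin{enumerate}[label=(\arabic*)]
\item Determine the coefficient of $m$ as $n/m\to\infty$, and whether it oscillates with $\lg(n/m)$.
\item At ratio $1+\varepsilon$ tape merge has excess $O(\varepsilon^2m+\log m)$, while our constant decays much faster as $\varepsilon\to0$. Find the true dependence on $\varepsilon$ in the average case.
\item Interleavings correspond to monotone Boolean functions on an $m\times n$ grid. For $n\ge(1+\varepsilon)m$, is the Littlestone dimension of this class $\lg\binom{m+n}{m}-\Omega(m)$?
\end{enumerate}

\end{document}
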